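# Flattened Stochastic Gradient Langevin Dynamics Is Optimal among All Stochastic Gradient Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately any algorithm can compute expectations under a multi-modal Gibbs distribution from stochastic gradients. For every algorithm, the local asymptotic mean square error is at least the variance of importance-weighted Langevin dynamics run on the law of its query points. When the gradient noise is large, weighted stochastic gradient Langevin dynamics (SGLD) attains this bound with the same constant. One flattening of the target therefore matches any given gradient-based algorithm on all observables at once. A version for sampling holds with absolute constants in every dimension. The smallest possible error is a squared Wasserstein-1 distance, in which barrier heights do not appear, and an adaptive algorithm attains it. Finally, without any convexity, the optimal cost of an effective sample is determined by the concentration of the target up to a factor $O(\sqrt d)$.

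## 1 Introduction

Uncertainty quantification for large models requires expectations under multi-modal distributions whose energy is seen only through mini-batches. SGLD [35] made such computations possible. Many refinements followed, using momentum [10, 25], preconditioning [1] or better integrators [8]. On multi-modal targets they remain slow.

Deng, Lin and Liang [12] took a different route, inspired by flat histogram methods [34]. Their contour SGLD (CSGLD) simulates a flattened density and corrects for it by importance weights. They proved that its self-adapting parameter converges and bounded its bias. Their evidence for acceleration was numerical. Three questions remain. Is flattening necessary, or could better dynamics achieve the same gain? Could another use of the same gradients do better still? Which flattening is best?

This paper answers the three questions in the standard model of unbiased stochastic gradients. The starting point is that a sampler is also an experiment on the unknown energy, and the flattened density is the design of that experiment. The Fisher information of a design equals the Dirichlet form of Langevin dynamics on it. It follows that every possible gain over suitably preconditioned SGLD comes from changing the design, and that weighted SGLD realizes every such gain. We then find the optimal design and relate its cost to optimal transport and to concentration of measure.

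## 2 Weighted stochastic gradient Langevin dynamics

Let $\mathcal X$ be a flat $d$-dimensional torus of any side length, with uniform law $\lambda$. The target is
$$\pi(x)=\pi_U(x)\propto e^{-U(x)},$$
where $U$ is smooth and includes the temperature. No convexity is assumed.

### 2.1 Oracles, algorithms and risk

A query at $x$ returns
$$Y=DU(x)+\sigma\xi ,\qquad \sigma\ge1 .$$
For the *gradient oracle*, $DU=\nabla U$. For the *energy–gradient oracle*, which CSGLD uses, $DU=(U,\nabla U)$. Small mini-batches from a large dataset correspond to large $\sigma$.

**Assumption 1.** Given $x$ and the past, $\xi$ has a centered law that depends only on $x$. Its covariance $\Sigma(x)$ is known, smooth and positive definite. The noise is either Gaussian or uniformly bounded.

An *algorithm* makes $n$ adaptive, possibly randomized queries and returns an estimate $\hat f$ of $\pi(f)$ for each observable $f$. Its memory and computation are unrestricted.

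An algorithm that simply prints $\pi_U(f)$ has no error at $U$, so we require accuracy at nearby energies as well. For smooth $g$, define an oracle $O_g$ for $U+g$ as follows. With Gaussian noise, shift $Y$ by $Dg(x)$. With bounded noise, multiply the law of $Y$ by
$$1+\sigma^{-1}Dg(x)^\top\Sigma(x)^{-1}\xi , \tag{1}$$
which is positive when $\|g\|_{C^1}/\sigma$ is small. In both cases $O_g$ is unbiased for $D(U+g)$, and its covariance is $\sigma^2(\Sigma+O(\|g\|_{C^1}/\sigma))$.

Consider any sequence $(n,\sigma)$ along which $T:=n/\sigma^2\to\infty$, and put $s=5d+5$. The *local risk* of an algorithm at $U$ is
$$R(f)=\limsup\ T\sup_{\|g\|_{C^s}\le T^{-1/4}}\mathbb E_{O_g}\big(\hat f-\pi_{U+g}(f)\big)^2 . \tag{2}$$

### 2.2 Flattening as a design

A *design* is a probability measure $\varpi$ on $\mathcal X$. Define
$$\mathcal I(g)=Dg^\top\Sigma^{-1}Dg,\qquad \mathcal E_\varpi(g)=\int\mathcal I(g)\,d\varpi ,$$
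and, with suprema over smooth $g$,
$$V_\varpi(f)=\sup_g\frac{\mathrm{Cov}_\pi(f,g)^2}{\mathcal E_\varpi(g)}=\sup_g\big\{2\,\mathrm{Cov}_\pi(f,g)-\mathcal E_\varpi(g)\big\}. \tag{3}$$
The numerator measures how much the perturbation $g$ changes $\pi(f)$. The denominator measures how visible $g$ is to queries drawn from $\varpi$. We use the notation $\mathcal E_\nu$ for any finite measure $\nu$.

### 2.3 The algorithm

A known smooth function $b$ defines the flattened density $\varpi_b\propto e^{-U+b}$. Contour flattening is the case in which $b$ is a function of the energy.

> **Algorithm 1 (weighted SGLD).** Put $A=\Sigma^{-1}$ and $\epsilon=2/\sigma^2$.
>
> **[1.] (Query)** Obtain a stochastic gradient $Y_{k+1}$ at $x_k$.
>
> **[2.] (Simulation step)** Set $x_{k+1}=x_k-\epsilon A(x_k)\big(Y_{k+1}-\nabla b(x_k)\big)+\epsilon\,\mathrm{div}A(x_k)$.
>
> **[3.] (Weighted average)** After $n$ steps, return $\hat f=\sum_{k<n}e^{-b(x_k)}f(x_k)\big/\sum_{k<n}e^{-b(x_k)}$.

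No noise is injected. At this learning rate the gradient noise has covariance $2\epsilon A$, exactly what Langevin dynamics requires. For $b=0$, this use of gradient noise goes back to [1, 25, 26].

### 2.4 Related work

First, the known oracle lower bounds for stochastic gradient sampling [7, 9, 29] concern worst cases over log-concave classes, and [20] limits the savings available from subsampling. Our bound holds at every smooth target and has the exact constant. It plays the role for Gibbs expectations that the optimality of averaged stochastic gradient descent [31, 13] plays for minimizers. Closely related identities give the efficiency of time averages of an observed diffusion [21] and the fluctuation–response inequality [11]. There the dynamics is given, whereas here the competitor chooses its own queries.

Second, Chak, Lelièvre, Stoltz and Vaes [6] minimize the asymptotic variance within the family of weighted Langevin diffusions, explicitly in dimension one and numerically in higher dimensions. Chak [5] obtains polynomial guarantees for a particular flattening. We identify the minimum in every dimension and show that no algorithm outside the family does better. The variational identity in Theorem 4(a) is a form of Elfving's theorem [14], and its connection with transport is due to Bouchitté and Buttazzo [4].

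Third, Milman [28] proved that concentration implies a Poincaré inequality for log-concave measures. Theorem 5 gives such an implication for arbitrary targets after flattening. Its dual formula is a continuous analogue of [33], proved by Pietsch's separation argument [30]. On graphs, related comparisons lose the logarithm of the degree [22]. Our $\sqrt d$ bound uses an entropy argument in the spirit of [32].

## 3 Theoretical study of weighted SGLD

All proofs are in the supplementary material.

### 3.1 Every gain comes from flattening

**Theorem 1 (Information inequality).** *For either oracle and every algorithm there is a design $\varpi$ such that*
$$R(f)\ge V_\varpi(f)\qquad\text{for all bounded measurable }f.$$
*The design is a weak limit of the law of a uniformly chosen query point, averaged over perturbations $g$ in the neighborhoods of (2).*

**Theorem 2 (Completeness of weighted SGLD).** *Take the gradient oracle and suppose $\sigma^2\ll n\ll\sigma^4$.*

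*(a) For smooth $b$ and $f$, Algorithm 1 satisfies $T\,\mathbb E(\hat f-\pi(f))^2\to V_{\varpi_b}(f)$, uniformly over starting points and over $U$ in bounded subsets of $C^s$. Its local risk is $R_b(f)=V_{\varpi_b}(f)$.*

*(b) For every algorithm, with local risk $R$, and every $\eta>0$, there is a smooth $b$ such that*
$$R_b(f)\le(1+\eta)R(f)+\eta\,\mathrm{Var}_\pi(f)\qquad\text{for all smooth }f .$$

**Corollary 1 (No gain without flattening).** *In the setting of Theorem 2, suppose an algorithm returns the plain average of $f$ over its query points. Suppose also that, for every smooth $f$, its mean square error tends to zero uniformly on the neighborhoods of (2). Then $R(f)\ge R_0(f)$, the risk of Algorithm 1 with $b=0$.*

Indeed, consistency forces the design in Theorem 1 to be $\pi$. The corollary allows any use of momentum, thermostats, irreversible drifts, learned preconditioners, interacting chains and non-local jumps.

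Completeness also holds for the task of producing one sample. Consider samplers indexed by $\sigma\to\infty$ that make a random number $N$ of gradient queries. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We say that the samplers have *cost $c$ and error $\delta$ near $U$* if, for every smooth $g$ with $|g|\le1$:

- $\limsup\sigma^{-2}\,\mathbb E_{O_g}N\le c$;
- every weak limit point $\mu$ of the output law under $O_g$ satisfies $H^2(\mu,\pi_{U+g})\le\delta$.

**Theorem 3 (Completeness for sampling).** *Suppose some samplers have cost $c>0$ and error $\delta\in(0,1]$ near $U$. Then there is a smooth $b$ such that Algorithm 1, started from $\pi_U$ and stopped when $\epsilon\sum_ke^{-b(x_k)}$ reaches a fixed level, has cost $Cc\log(2/\delta)$ and error $C\delta$ near $U$. Its output is its last iterate, and $C$ is an absolute constant.*

### 3.2 The optimal flattening

Define
$$W_U(f)=\sup\{\mathrm{Cov}_\pi(f,g):\ \mathcal I(g)\le1\text{ everywhere}\}.$$
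For the gradient oracle, Kantorovich–Rubinstein duality identifies $W_U(f)$ as the Wasserstein-1 distance between the positive and negative parts of $(f-\pi(f))\pi$. The underlying length element is $(dx^\top\Sigma\,dx)^{1/2}$.

**Theorem 4 (Exact optimal error).** *Take either oracle and a smooth $f$.*

*(a) $\min_\varpi V_\varpi(f)=W_U(f)^2$. Hence every algorithm has $R(f)\ge W_U(f)^2$.*

*(b) For every $K$ there is an algorithm, not depending on $U$, with $R(f)=W_U(f)^2$ at every $U$ with $\|U\|_{C^s}<K$. This holds whenever $T\to\infty$, including at fixed $\sigma$. In the setting of Theorem 2, the algorithm can be taken to be Algorithm 1, with $b$ learned from a vanishing fraction of the queries.*

This design is tuned to one observable. To serve all observables together, take the gradient oracle with $\Sigma=I$ and put
$$C_\star(\pi)=\inf_\varpi\sup_f\frac{V_\varpi(f)}{\mathrm{Var}_\pi(f)}=\inf_\varpi\sup_g\frac{\mathrm{Var}_\pi(g)}{\int|\nabla g|^2d\varpi},$$
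with suprema over smooth nonconstant functions. In the setting of Theorem 2, Theorems 1 and 2 and Lemma B1 show that the best possible price of an effective sample is exactly $\sigma^2C_\star(\pi)$ gradients. Without flattening the price is $\sigma^2C_P(\pi)$, where $C_P$ is the Poincaré constant.

Let $S(\pi)=\sup\{\mathrm{Var}_\pi(g): g\text{ is 1-Lipschitz}\}$ be the spread constant of [2]. It measures concentration and is insensitive to barriers.

**Theorem 5 (Concentration gives a Poincaré inequality after flattening).** *For every target,*
$$C_\star(\pi)=\sup\Big\{\sum_{i\le m}\mathrm{Var}_\pi(g_i):\ m\ge1,\ \sum_{i\le m}|\nabla g_i|^2\le1\text{ everywhere}\Big\},$$
*and*
$$S(\pi)\le C_\star(\pi)\le325\sqrt d\;S(\pi).$$

## 4 Examples

### 4.1 Log-concave targets

Theorem 1 also holds on $\mathbb R^d$ (Section E.1). Take the gradient oracle with $\Sigma=I$.

**Proposition 1.** *For every smooth log-concave target on $\mathbb R^d$ there is an $f$ with $|f|\le1$ such that every algorithm has $R(f)\ge c\,C_P(\pi)$, where $c>0$ is absolute.*

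Since $V_\pi(f)\le C_P(\pi)$ whenever $|f|\le1$, no method improves the worst case over such observables by more than an absolute factor.

### 4.2 A double well

Let $U=u/\tau$ on the torus and $\Sigma=I$. Suppose $u\ge0$ has exactly two zeros $x_1,x_2$, both nondegenerate, and arbitrary other critical points. Then $\pi\to p\,\delta_{x_1}+(1-p)\delta_{x_2}$ as $\tau\to0$, for some $0<p<1$. Let $h$ be the infimum, over paths from $x_1$ to $x_2$, of the maximum of $u$ along the path. Fix a smooth $f$ with $f(x_1)\ne f(x_2)$.

**Proposition 2.** *For the gradient oracle, as $\tau\to0$:*

*(i) $V_\pi(f)\ge e^{(h-o(1))/\tau}$.*

*(ii) $W_U(f)\to p(1-p)\,|f(x_1)-f(x_2)|\,\mathrm{dist}(x_1,x_2)$. For the energy–gradient oracle, $W_U(f)$ also stays bounded away from zero.*

*(iii) The contour design $\varpi\propto(u+\tau)^{-(d-1)/2}$ satisfies $V_\varpi(f')\le K\,\mathrm{Var}_\pi(f')$ for all bounded $f'$, with $K$ independent of $\tau$.*

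Thus every method covered by Corollary 1 pays the Arrhenius factor. Flattening along energy contours removes it and comes within a temperature-independent factor of every algorithm, including those that use stochastic energies.

## 5 Conclusion

The efficiency of a stochastic gradient method is limited by where it queries, and at large noise weighted SGLD reaches that limit for every choice of queries. Flattening is therefore both necessary and sufficient for acceleration in this model. Under the best flattening, the cost depends on transport distances and concentration, and barrier heights drop out. We do not know whether the factor $\sqrt d$ in Theorem 5 is needed.

## Broader Impact

For methods limited by gradient noise, these results suggest spending effort on the choice of flattened distribution before refining the dynamics. Section E.3 states what the results do not cover.

---

# Supplementary Material

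Section A collects standard tools. Section B proves Theorems 1 and 2, Section C proves Theorem 3, and Section D proves Theorems 4 and 5. Section E treats the examples and the scope of the results.

## A Background

**A.1 Van Trees inequality [18].** Let $p_t$ be a likelihood that is smooth in $t\in\mathbb R^m$. Let $t$ have a compactly supported $C^1$ prior density $q$. For a bounded estimator $\hat\psi$ of a $C^1$ function $\psi(t)$ and a direction $v$, integration by parts and Cauchy–Schwarz give
$$\mathbb E(\hat\psi-\psi(t))^2\ge\frac{(\mathbb E\,\partial_v\psi)^2}{\mathbb E(\partial_v\log p_t)^2+\mathbb E(\partial_v\log q)^2}.$$

**A.2 Poisson equation [17].** Let
$$\mathcal L\varphi=e^{U-b}\,\mathrm{div}(e^{b-U}A\nabla\varphi).$$
If $F\in C^2$ and $\varpi_b(F)=0$, then $-\mathcal L\varphi=F$ has a solution with $\|\varphi\|_{C^3}\le C\|F\|_{C^2}$. The constant is uniform for $U$ in bounded subsets of $C^s$.

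**A.3 Diffusion approximation [15, Chapter 7].** Suppose a Markov chain on the torus has increments with conditional mean $\epsilon\beta(x)$, covariance $2\epsilon A(x)+o(\epsilon)$ and fourth moment $O(\epsilon^2)$, uniformly in $x$, with $\beta$ and $A$ smooth. With time step $\epsilon\to0$ and a fixed initial law, its paths converge in law to the diffusion with generator $\beta\cdot\nabla+A:\nabla^2$.

**A.4 Divergences.** We have $H^2\le\mathrm{KL}\le\chi^2$, and $H$ is a metric that is jointly weakly lower semicontinuous. We also use the entropy inequality [3]
$$\mu(q)\le\mathrm{KL}(\mu\|\nu)+\log\nu(e^q).$$

## B The information inequality and its attainment

### B.1 Proof of Theorem 1

Let $e_1,e_2,\dots$ be the real trigonometric basis and put $\delta=T^{-1/3}$. Let $m\to\infty$ so slowly that $\delta\sum_{i\le m}\|e_i\|_{C^s}\le T^{-1/4}$. Give $t_1/\delta,\dots,t_m/\delta$ independent priors with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density has Fisher information $10$. The perturbation $g_t=\sum_{i\le m}t_ie_i$ always lies in the neighborhood of (2).

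Let $\varpi_T$ be the law of a uniformly chosen query point, when $t$ is drawn from the prior and the oracle is $O_{g_t}$. Pass to a subsequence along which $\varpi_T$ converges weakly to some $\varpi$. This choice does not depend on $f$.

Fix a trigonometric polynomial $g=\sum_iv_ie_i$. Each query point is a function of the algorithm's random seed and the earlier answers. The likelihood of the transcript is therefore a product of one factor per query, and its score in direction $v$ is a sum of martingale differences.

With Gaussian noise, the $k$th difference has conditional variance $\sigma^{-2}\mathcal I(g)(x_k)$. With bounded noise, (1) gives the conditional variance
$$\sigma^{-2}\,\mathbb E_\xi\frac{(Dg^\top\Sigma^{-1}\xi)^2}{1+\sigma^{-1}Dg_t^\top\Sigma^{-1}\xi}\le(1+o(1))\,\sigma^{-2}\mathcal I(g)(x_k),$$
where $\mathbb E_\xi$ refers to the unperturbed noise. Summing over $k$,
$$\mathbb E(\partial_v\log p_t)^2\le(1+o(1))\,T\,\mathcal E_{\varpi_T}(g).$$
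The prior contributes $10|v|^2/\delta^2=o(T)$.

For $\psi(t)=\pi_{U+g_t}(f)$ we have
$$\partial_v\psi=-\mathrm{Cov}_{\pi_{U+g_t}}(f,g)\to-\mathrm{Cov}_\pi(f,g)$$
uniformly in $t$. We may clip $\hat f$ to the interval $[\inf f,\sup f]$. Then A.1 gives
$$R(f)\ge\mathrm{Cov}_\pi(f,g)^2/\mathcal E_\varpi(g),$$
where a nonzero numerator over zero means $+\infty$ and $0/0$ means $0$. Hence $R(f)\ge2\,\mathrm{Cov}_\pi(f,g)-\mathcal E_\varpi(g)$. Trigonometric polynomials are dense in $C^1$, so (3) finishes the proof. ∎

### B.2 Technical lemmas

**Lemma B1 (Smoothing a design).** *Let $\rho$ be an even smooth probability density supported in a ball of small radius $r$. For every finite measure $\nu$ and smooth $g$,*
$$\mathcal E_\nu(g*\rho)\le(1+Cr)\,\mathcal E_{\nu*\rho}(g),\qquad\mathrm{Var}_\pi(g-g*\rho)\le Cr^2\mathcal E_\lambda(g), \tag{4}$$
*where $C$ depends only on $\Sigma$ and $\sup d\pi/d\lambda$. Consequently, for every design $\varpi$ and $\eta>0$, there is a design $\varpi'$ with smooth positive density such that*
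$$V_{\varpi'}(f)\le(1+\eta)V_\varpi(f)+\eta\,\mathrm{Var}_\pi(f)\qquad\text{for all bounded }f.$$

*Proof.* The operator $D$ commutes with convolution. Jensen's inequality and the Lipschitz continuity of $\Sigma^{-1}$ give $\mathcal I(g*\rho)\le(1+Cr)\,\rho*\mathcal I(g)$, which proves the first bound. The second follows from $\|g-g*\rho\|_{L^2(\lambda)}\le r\|\nabla g\|_{L^2(\lambda)}$.

Put $\varpi'=(1-r)\,\varpi*\rho+r\lambda$ and split $g=g*\rho+(g-g*\rho)$. If $V_\varpi(f)<\infty$, then (4) gives
$$|\mathrm{Cov}_\pi(f,g)|\le\Big[\Big(\frac{1+Cr}{1-r}V_\varpi(f)\Big)^{1/2}+\big(Cr\,\mathrm{Var}_\pi f\big)^{1/2}\Big]\mathcal E_{\varpi'}(g)^{1/2}.$$
Square this inequality and take $r$ small. ∎

For fixed $f$, write $v(U,b)$ for $V_{\varpi_b}(f)$ computed at the energy $U$.

**Lemma B2 (Continuity).** *For fixed $f$ and $b$, the maps $U\mapsto v(U,b)^{1/2}$ and $U\mapsto W_U(f)$ are Lipschitz on bounded subsets of $C(\mathcal X)$.*

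*Proof.* Suppose $\|U'-U\|_\infty\le\eta$. The two designs agree within factors $e^{\pm2\eta}$. Moreover, by the Poincaré inequality for $\lambda$,
$$|\mathrm{Cov}_{\pi_{U'}}(f,g)-\mathrm{Cov}_{\pi_U}(f,g)|\le C\eta\,\|g-\lambda(g)\|_{L^2(\lambda)}\le C'\eta\,\mathcal E_\lambda(g)^{1/2}.$$
Finally, $\mathcal E_\lambda(g)$ is bounded both by $C\mathcal E_{\varpi_b}(g)$ and by $\sup\mathcal I(g)$. ∎

### B.3 Proof of Theorem 2

We use the Poisson equation method of [27, 24] and keep the leading constant. Since $\epsilon\sigma=\sqrt{2\epsilon}$, a step of Algorithm 1 is
$$x_{k+1}-x_k=\epsilon\big(\mathrm{div}A-A\nabla(U-b)\big)(x_k)-\sqrt{2\epsilon}\,A(x_k)\,\xi_{k+1}. \tag{5}$$
We use only that $\xi_{k+1}$ is conditionally centered, with covariance $\Sigma(x_k)+O(\sqrt\epsilon)$ and bounded fourth moment. These properties also hold for the oracles in (2), with $U+g$ in place of $U$.

Let $F\in C^2$ have $\varpi_b(F)=0$, and take $\varphi$ from A.2. Taylor's formula gives
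$$\varphi(x_{k+1})-\varphi(x_k)=-\epsilon F(x_k)+m_{k+1}+O(\epsilon^{3/2}).$$
The remainder is bounded deterministically, and the $m_k$ are martingale differences with
$$\mathbb E[m_{k+1}^2\mid\mathcal F_k]=2\epsilon\,\mathcal I(\varphi)(x_k)+O(\epsilon^{3/2}),\qquad\mathbb E\,m_{k+1}^4=O(\epsilon^2).$$

Write $\bar F=n^{-1}\sum_{k<n}F(x_k)$ and $M_n=\sum_{k\le n}m_k$. Summing, and using $n\epsilon=2T$ and $T=o(\sigma^2)$,
$$\bar F=\frac{M_n}{2T}+O\Big(\frac1T+\frac1\sigma\Big)=\frac{M_n}{2T}+o(T^{-1/2}). \tag{6}$$
Burkholder's inequality gives $\|M_n\|_{L^4}=O(\sqrt T)$, so
$$\|\bar F\|_{L^4}=O(T^{-1/2}). \tag{7}$$
Applying (7) to the $C^2$ function $\mathcal I(\varphi)-\mathcal E_{\varpi_b}(\varphi)$ shows that $\mathbb EM_n^2=4T(\mathcal E_{\varpi_b}(\varphi)+o(1))$. By (6),
$$T\,\mathbb E\bar F^2\to\mathcal E_{\varpi_b}(\varphi).$$

Now take $w=d\pi/d\varpi_b\propto e^{-b}$ and $F=w\,(f-\pi(f))$. Integration by parts gives, for all smooth $g$,
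$$\int\nabla\varphi^\top A\nabla g\,d\varpi_b=\mathrm{Cov}_\pi(f,g).$$
Hence $\mathcal E_{\varpi_b}(\varphi)=V_{\varpi_b}(f)$.

The error of the estimator is $\bar F/\bar w$. By (7), applied to $F$ and to $w-1$,
$$\|\bar F/\bar w-\bar F\|_{L^2}\le\frac{\|\bar F\|_{L^4}\|\bar w-1\|_{L^4}}{\min w}=O(1/T).$$
All these bounds are uniform as claimed. Together with Lemma B2, this proves (a).

For (b), take $\varpi$ from Theorem 1 and $\varpi'$ from Lemma B1, and put $b=U+\log\varpi'$. Then $\varpi_b=\varpi'$, and (a) applies. ∎

## C Completeness for sampling

**Proof of Theorem 3.**

*Step 1: the queries satisfy a weak Poincaré inequality.* Let $\nu_\sigma$ be $\sigma^{-2}$ times the expected occupation measure of the queries under $O_0$. Along a subsequence, $\nu_\sigma$ converges weakly to a measure $\nu$ of mass at most $c$.

Fix a smooth $g$ with $|g|\le1$. A query at $x$ contributes at most $(1+o(1))\,\mathcal I(g)(x)/(2\sigma^2)$ to $\mathrm{KL}(O_0\|O_g)$. This is exact for Gaussian noise, and for bounded noise it follows by expanding the logarithm of (1). By the chain rule and data processing, the KL divergence between the two output laws is at most $\frac12\mathcal E_\nu(g)+o(1)$.

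Pass to weak limit points of both output laws. By A.4,
$$H(\pi,\pi_{U+g})\le2\sqrt\delta+\big(\tfrac12\mathcal E_\nu(g)\big)^{1/2}.$$
On the other hand, $d\pi_{U+g}/d\pi=e^{-g-a}$ for a constant $|a|\le1$. Since $|e^{-z/2}-1|\ge|z|/(2e)$ for $|z|\le2$, we have $H^2(\pi,\pi_{U+g})\ge\mathrm{Var}_\pi(g)/(4e^2)$. By homogeneity, every smooth $g$ satisfies
$$\mathrm{Var}_\pi(g)\le30\,\mathcal E_\nu(g)+240\,\delta\|g\|_\infty^2 .$$

Apply this to $g*\rho$ and use (4) with $r$ small. This yields
$$\mathrm{Var}_\pi(g)\le\mathcal E_{\nu'}(g)+480\,\delta\|g\|^2_\infty,\qquad\nu'=61\,\nu*\rho+c\lambda . \tag{8}$$
The measure $\nu'$ has a smooth positive density and mass at most $62c$.

*Step 2: the limiting dynamics.* Put $b=\log(d\nu'/d\pi)$. Fix a smooth $g$ with $|g|\le1$ and write $\pi'=\pi_{U+g}$, so that $e^{-2}\le d\pi'/d\pi\le e^2$. By (5) and A.3, Algorithm 1 under $O_g$ converges to the diffusion $X$ whose generator is $\mathcal L$ with $U+g$ in place of $U$.

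Run $X$ on the clock $\ell=\int e^{-b(X_t)}dt$. The time-changed process is reversible for $\pi'$, with Dirichlet form
$$\mathcal D(q)=\int\mathcal I(q)\,e^b\,d\pi'\ge e^{-2}\mathcal E_{\nu'}(q).$$
Let $q_\ell$ be its density with respect to $\pi'$. It is smooth, and $q_\ell\le e^2$ because $q_0=d\pi/d\pi'\le e^2$. By (8),
$$\mathrm{Var}_{\pi'}(q_\ell)\le e^2\,\mathrm{Var}_\pi(q_\ell)\le e^4\mathcal D(q_\ell)+480e^6\delta .$$
As in [23], we combine this with $\frac{d}{d\ell}\mathrm{Var}_{\pi'}(q_\ell)=-2\mathcal D(q_\ell)$ to get
$$\mathrm{Var}_{\pi'}(q_\ell)\le e^2\exp(-2\ell/e^4)+480e^6\delta .$$

Stop at $\ell_0=\frac12e^4\log(2/\delta)$. The $\chi^2$ error, and hence the $H^2$ error, is at most $C\delta$. The expected elapsed time is
$$\int_0^{\ell_0}\!\!\int e^bq_\ell\,d\pi'\,d\ell\le e^4\ell_0\,\nu'(\mathcal X)\le62e^4c\,\ell_0 .$$

*Step 3: return to the chain.* The function $e^{-b}$ is continuous and bounded below by a positive constant. The stopping time is therefore bounded, and both it and the stopped point are continuous functionals of the path. So the output laws converge weakly and the expected stopping times converge. One unit of time costs $\sigma^2/2$ queries. ∎

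## D The optimal flattening

### D.1 Proof of Theorem 4

**(a)** The function $2\,\mathrm{Cov}_\pi(f,g)-\mathcal E_\varpi(g)$ is concave in $g$. It is affine and weakly continuous in $\varpi$, which ranges over a compact convex set. The minimax theorem [16] gives
$$\min_\varpi V_\varpi(f)=\sup_g\big\{2\,\mathrm{Cov}_\pi(f,g)-\sup_x\mathcal I(g)(x)\big\}=W_U(f)^2,$$
where the last step optimizes over the scale of $g$. Theorem 1 then gives the lower bound.

**(b)** Fix a small $\eta>0$. For the gradient oracle, normalize $\lambda(U)=0$. The estimates below are uniform over $\|U\|_{C^s}\le K$. They also cover the perturbed oracles in (2), whose normalized noise has covariance $\Sigma+O(T^{-1/4}/\sigma)$ and bounded fourth moment.

*A finite list of flattenings.* The $C^s$ ball has compact closure in $C(\mathcal X)$. By (a) and Lemma B1, every $U$ in this closure admits a smooth $b$ with $v(U,b)<W_U(f)^2+\eta$: take a smooth uniform approximation of $U+\log\varpi'$. By Lemma B2 and compactness, a finite list $\mathcal B$ of such functions serves all $U$.

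*Pilot stage.* Spend $\lceil\eta n\rceil$ queries at independent uniform points. Sample averages estimate each Fourier coefficient of $DU$ with $L^4$ error $O(T^{-1/2})$. Build a real trigonometric polynomial $\hat U$ from the frequencies up to $J=\lceil T^{1/(10d+10)}\rceil$. Then
$$\big(\mathbb E\|\hat U-U\|_{C^1}^4\big)^{1/4}\le C\big(J^{d+1}T^{-1/2}+J^{d+1-s}\big)=O(T^{-2/5}). \tag{9}$$
The event $\|\hat U-U\|_{C^1}>T^{-1/10}$ therefore has probability $O(T^{-6/5})$. We clip the final estimate to the range of $f$, so this event contributes $o(1/T)$ to the mean square error.

Choose $b\in\mathcal B$ minimizing $v(\hat U,b)$. Outside the exceptional event, Lemma B2 shows that $v(U,b)$ and $v(\hat U,b)$ are both at most $W_U(f)^2+\eta+o(1)$.

*Second stage at large noise.* In the setting of Theorem 2, run Algorithm 1 with this $b$ for the remaining $n'\sim(1-\eta)n$ steps. Theorem 2(a) gives
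$$T\,\mathbb E(\hat f-\pi(f))^2\le\frac{W_U(f)^2+\eta}{1-\eta}+o(1). \tag{10}$$

*Second stage in general.* Put $\hat\pi=\pi_{\hat U}$ and $\hat\varpi\propto e^{b-\hat U}$. By the Lax–Milgram theorem there is $\varphi\in H^1$ such that
$$\int D\varphi^\top\Sigma^{-1}Dg\,d\hat\varpi=\mathrm{Cov}_{\hat\pi}(f,g)\quad\text{for all }g\in H^1 .$$
It satisfies $\mathcal E_{\hat\varpi}(\varphi)=v(\hat U,b)$. Query independent points $X_k\sim\hat\varpi$ and return
$$\hat f=\hat\pi(f)-\frac1{n'}\sum_{k\le n'}\big(D\varphi^\top\Sigma^{-1}\big)(X_k)\,\big(Y_k-D\hat U(X_k)\big).$$
Given the pilot stage, and outside the exceptional event, its mean is
$$\hat\pi(f)-\mathrm{Cov}_{\hat\pi}(f,U-\hat U)=\pi(f)+O(\|U-\hat U\|_\infty^2).$$
Its variance is at most $(1+o(1))\,\sigma^2v(\hat U,b)/n'$. By (9), the expected squared bias is $O(T^{-8/5})$. So (10) holds again.

In both cases, let $\eta\to0$ sufficiently slowly with $T$. Lemma B2 gives $R(f)\le W_U(f)^2$, and (a) gives equality. ∎

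### D.2 Proof of Theorem 5

*Duality.* Let $C'$ be the supremum in the statement. It is finite because $\mathcal X$ is bounded. Summing the inequality that defines $C_\star$ over the $g_i$ gives $C'\le C_\star$.

Conversely, the functions
$$x\mapsto\sum_i\big(\mathrm{Var}_\pi(g_i)-C'|\nabla g_i(x)|^2\big)$$
form a convex cone in $C(\mathcal X)$. By the definition of $C'$, this cone misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\varpi$ under which every member has nonpositive integral. Hence $C_\star\le C'$.

Taking $m=1$ and mollifying Lipschitz functions gives $S:=S(\pi)\le C_\star$.

*Upper bound.* Let $G=(g_1,\dots,g_m)$ satisfy $\sum_i|\nabla g_i|^2\le1$, and view it as a periodic map on $\mathbb R^d$. In particular $G$ is 1-Lipschitz. The plan is to smooth $G$ and project it on a random direction. The projection need not have a small Lipschitz constant, but its growth around a typical point can be controlled.

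Let $Z\in\mathbb R^d$ and $\gamma\in\mathbb R^m$ be independent standard Gaussian vectors. Put
$$t=4S/\sqrt d,\qquad F(x)=\mathbb E\,G(x+\sqrt tZ),\qquad g=\langle\gamma,F\rangle,\qquad q=\Big|\sum_i\gamma_i\nabla g_i\Big|^2 .$$
Then $|F-G|\le\sqrt{dt}$ everywhere.

For fixed $z$, the variable $q(z)$ is a nonnegative quadratic form in $\gamma$ with trace at most one. By convexity, $\mathbb E_\gamma e^{q(z)/4}\le\sqrt2$. Define
$$\Lambda_x^2=4\log\mathbb E_Z\,e^{q(x+\sqrt tZ)/4}.$$
Jensen's inequality gives $\mathbb E_\gamma\Lambda_x^2\le2\log2<2$ for every $x$.

Apply the entropy inequality of A.4 to $q/4$ and the laws $N(y,tI)$ and $N(x,tI)$. For every $\gamma$, simultaneously for all $x$ and $y$,
$$|\nabla g(y)|^2\le\mathbb E_Z\,q(y+\sqrt tZ)\le\Lambda_x^2+\frac{2|y-x|^2}{t}.$$
Integrating along a shortest segment, of length $r=\mathrm{dist}(x,y)$, gives
$$|g(x)-g(y)|\le\Lambda_x\,r+\frac{r^2}{\sqrt{2t}}. \tag{11}$$

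Fix $\gamma$. Let $a$ be a median of $g$ under $\pi$, and let $r(x)$ be the distance from $x$ to $\{g\le a\}$. This function is 1-Lipschitz and vanishes on a set of mass at least $1/2$. Hence $\pi(r)^2\le\pi(r^2)/2$, and so $\pi(r^2)\le2\,\mathrm{Var}_\pi(r)\le2S$. By (11) and Cauchy–Schwarz,
$$\mathbb E_\gamma\,\pi\big((g-a)_+\big)\le2\sqrt S+\frac{2S}{\sqrt{2t}} .$$
The negative part satisfies the same bound. For independent $X,X'\sim\pi$, we obtain
$$\mathbb E|g(X)-g(X')|\le8\sqrt S+2\sqrt2\,d^{1/4}\sqrt S\le11\,d^{1/4}\sqrt S .$$

The left side equals $\mathbb E|\gamma_1|\cdot\mathbb E|F(X)-F(X')|$, and $1/\mathbb E|\gamma_1|<1.26$. Adding the smoothing error $2\sqrt{dt}=4d^{1/4}\sqrt S$,
$$\mathbb E|G(X)-G(X')|\le18\,d^{1/4}\sqrt S .$$

Finally, $k(x)=\mathbb E|G(x)-G(X')|$ is 1-Lipschitz and dominates $|G(x)-\pi(G)|$. Therefore
$$\sum_i\mathrm{Var}_\pi(g_i)\le\pi(k^2)\le\pi(k)^2+S\le325\sqrt d\,S .\qquad∎$$

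## E More discussions

### E.1 Euclidean space and proof of Proposition 1

On $\mathbb R^d$, assume that $\Sigma$ and $\Sigma^{-1}$ are bounded, and use test functions in $C_c^\infty$. In Section B.1, choose $e_i\in C_c^\infty$ whose span is $C^1$-dense in $C_c^\infty$, and take a vague limit of $\varpi_T$. The limit has mass at most one, and the proof is otherwise unchanged. In particular, for $\Sigma=I$,
$$R(f)\ge\mathrm{Cov}_\pi(f,g)^2\quad\text{for every 1-Lipschitz }g\in C_c^\infty .$$
For log-concave $\pi$ this extends to all 1-Lipschitz $g$. Clip $g$ between $\pm(L-|x|)_+$, mollify, and let $L\to\infty$ by dominated convergence.

Milman's theorem [28] states that every log-concave $\pi$ satisfies
$$C_P(\pi)\le C\sup_{g\text{ 1-Lipschitz}}\big(\pi|g-\pi(g)|\big)^2$$
with $C$ absolute. Take a nearly extremal $g$ and put $f=\mathrm{sign}(g-\pi(g))$. Then $\mathrm{Cov}_\pi(f,g)=\pi|g-\pi(g)|$, which proves the claim. ∎

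### E.2 Proof of Proposition 2

Write $r_i(x)=\mathrm{dist}(x,x_i)$. Nondegeneracy and compactness give $u\asymp\min_ir_i^2$ and $\int e^{-u/\tau}dx\asymp\tau^{d/2}$.

(i) Fix a small $\eta>0$. The points $x_1$ and $x_2$ lie in different components of $\{u<h-\eta/2\}$. So there is a smooth $g$ with $g(x_1)=1$, $g(x_2)=0$ and $\nabla g=0$ on $\{u\le h-\eta\}$. Then $\mathcal E_\pi(g)\le C\tau^{-d/2}e^{-(h-\eta)/\tau}$, while $\mathrm{Cov}_\pi(f,g)$ has a nonzero limit. Insert $g$ in (3) and let $\eta\to0$.

(ii) Uniformly over 1-Lipschitz $g$,
$$\mathrm{Cov}_\pi(f,g)\to p(1-p)\big(f(x_1)-f(x_2)\big)\big(g(x_1)-g(x_2)\big).$$
Taking the supremum gives the limit. For the energy–gradient oracle, use any fixed $g$ with $g^2+|\nabla g|^2\le1$ and $g(x_1)\ne g(x_2)$, with the appropriate sign.

(iii) The potential estimate [17, Lemma 7.16], applied on a fundamental cube centered at $y$, reads
$$|g(y)-\lambda(g)|\le C\int|\nabla g(x)|\,\mathrm{dist}(x,y)^{1-d}\,dx .$$
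The kernel is integrable, so Cauchy–Schwarz gives
$$\mathrm{Var}_\pi(g)\le C\int|\nabla g(x)|^2\int\mathrm{dist}(x,y)^{1-d}\,\pi(dy)\,dx .$$
Since $\pi\le C\tau^{-d/2}\sum_ie^{-cr_i^2/\tau}$, the inner integral is at most
$$C\sum_i\big(r_i(x)^2+\tau\big)^{-(d-1)/2}\le C\big(u(x)+\tau\big)^{-(d-1)/2}.$$
The integral of the last function is bounded uniformly in $\tau$, because each $r_i^{1-d}$ is integrable. Hence $\mathrm{Var}_\pi(g)\le K\mathcal E_\varpi(g)$ for all smooth $g$, which gives the claim. ∎

### E.3 Scope of the results

*The oracle.* Each query uses fresh noise, and algorithms must be accurate for all nearby unbiased oracles. Methods that evaluate one labeled mini-batch at several points, such as variance reduction and random reshuffling, lie outside the model. The upper bounds are proved on the torus and use the known covariance $\Sigma$.

*Stochastic energies.* The lower bounds of Theorems 1 and 4 cover CSGLD and other methods that use stochastic energies. Theorems 2 and 3 compare gradient-only methods. We do not claim that the update rule of [12] attains the optimum.

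*Locality.* Theorems 1, 2 and 4 identify the leading term as $T\to\infty$, and Theorem 3 concerns bounded perturbations of a known energy. The remainder terms, including the cost of the pilot stage, depend on the dimension and the landscape. The results therefore give the exact price of accuracy once the modes have been located. Locating them can require exponentially many queries in $d$ even without noise [19].
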